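# Exact recovery of a Pólya urn and its connection to random lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pólya urn holds an integer number of balls of each color, but its parameters are usually estimated as continuous quantities. This paper asks how many independent runs of the urn are needed to find these integers exactly. The number $K$ of colors and the number $c\in\{-1,1,2,\dots\}$ of balls added per draw are fixed and known, each color has of order $L$ balls, and $L\to\infty$. Every run has at least two draws and, if $c=-1$, uses at most a fixed fraction $\kappa<1$ of the urn. For a uniformly chosen urn, the best possible probability of exact recovery is asymptotically the mean Gaussian measure of the Voronoi cell of a random lattice. The integer maximum likelihood estimate (MLE), computed under a loose bound on the urn size, attains it. With runs of a common length $n\le L$, the critical number of runs has order $(L^2/n)^{1+1/K}$ for a typical urn and $(L^2/n)^2$ for the hardest urns. Strictly between these orders, with probability tending to one, the integer MLE is exactly right for most urns, whereas no solution of the likelihood equations rounds to the true urn.

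**Keywords and phrases:** Pólya urn model, Integer parameters, Maximum likelihood, Diophantine approximation, Random lattices.

## 1. INTRODUCTION

The urn scheme of Eggenberger and Pólya [2] starts from $a_k$ balls of color $k$, $k=1,\dots,K$, and adds $c$ balls of the drawn color after every draw. It gives the Dirichlet-multinomial distribution for $c\ge1$ and the multivariate hypergeometric distribution for $c=-1$. Zhang, Wu and Zhou [15] study estimation from $M$ independent runs of unequal lengths. They define the model through unknown positive integers $a_k$, pass to continuous parameters, and solve the likelihood equations by a minorization-maximization algorithm. We return to their definition and ask when the integers themselves can be recovered.

For $c=-1$ and a known number of balls, the integer MLE was studied by Oberhofer and Kaufmann [11]. The closest work to ours is that of Hodgson and Bzdok [7], where $c=-1$ and the total is also unknown. They maximize a continuous relaxation, suggest rounding, and observe in simulations that more colors reduce the number of runs needed to reach zero error. The general theory of discrete parameters, from Hammersley [5] to Choirat and Seri [1], gives exponential error rates for a fixed true parameter. As far as we know, the dependence of exact recovery on the size and the arithmetic of the urn has not been determined.

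The answer depends on Diophantine approximation. The color proportions are estimated much more accurately than the total number of balls. A wrong total is therefore a serious competitor only if it admits an integer composition with nearly the right proportions. For fixed $K$ and $c$, and urns with of order $L$ balls of each color, we express the probability of recovery through a lattice attached to the urn (Theorem 3.1). For a uniformly chosen urn this lattice is asymptotically Haar distributed after scaling, which gives the optimal probability of recovery (Theorem 3.2). With runs of length $2\le n\le L$ (at most a fixed fraction of the urn if $c=-1$), the critical number of runs has order $(L^2/n)^{1+1/K}$. The decrease of this exponent with $K$ agrees with the observation in [7]. From this order on, rounding a solution of the likelihood equations still fails as long as $M=o((L^2/n)^2)$ (Theorem 3.3).

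Two existing ideas are used. Voronoi cells describe the success of integer least squares in Gaussian linear models [6, 14] and of lattice decoding [8, 12], where the lattice is given in advance. Here it depends on the unknown parameter. To find its distribution we use the equidistribution of expanding horospheres and a thickening argument modeled on Marklof's work on Frobenius numbers [10].

Section 2 sets up the model. Section 3 analyzes the integer MLE and states the theorems. Section 4 gives a numerical illustration, and Section 5 discusses the limits of the results. The theorems are proved in Appendix A.

## 2. THE PÓLYA URN MODEL

Fix $K\ge2$ and $c\in\{-1,1,2,\dots\}$. An *urn* is a vector $a$ of $K$ positive integers. Write $s(h)=\sum_kh_k$ and
$$A=s(a),\qquad p=a/A,\qquad A_j=A+cj,\qquad \langle x,y\rangle_p=\sum_kx_ky_k/p_k .$$
The corresponding norm is $\|\cdot\|_p$, and $|\cdot|$ is the Euclidean norm.

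We observe $M$ independent runs of lengths $n_1,\dots,n_M$, each started from $a$. For $0\le j<n_i$, let $Y_{ij}$ be the vector of color counts in the first $j$ draws of run $i$, and let $k_{ij}$ be the next color. Given the past, $k_{ij}$ has distribution
$$\rho_{ij}=(a+cY_{ij})/A_j=:p+d_{ij}.$$
Sums over all draws are taken in lexicographic order of $(i,j)$.

Fix a compact set $D\subset(0,\infty)^K$ of positive volume whose boundary has measure zero, and fix $\kappa\in(0,1)$. The true urn lies in $D_L=LD\cap\mathbb Z^K$. A *design* is a list $(n_1,\dots,n_M)$ with all $n_i\ge2$. If $c=-1$, we also require $n_i\le\kappa s(z)$ for all $z\in LD$. The urn and the design may vary arbitrarily as $L\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,c,D,\kappa$ and on other quantities declared fixed.

Put
$$u_i=\frac{n_i}{AA_{n_i}},\qquad v_i=\frac{(K-1)c^2n_i(n_i-1)}{2A^2A_{n_i}^2},\qquad U=\sum_iu_i,\quad V=\sum_iv_i,\quad R=\sqrt{U/V}.$$
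For a vector $h$ we always write $q=s(h)$ and $x=h-qp$. The quadratic form
$$I_a(h)=U\|x\|_p^2+Vq^2\tag{1}$$
will play the role of the Fisher information. Its determinant is $\tau(a)^{2K}$, where
$$\tau(a)=\Big(\frac{U^{K-1}V}{p_1\cdots p_K}\Big)^{1/(2K)}.\tag{2}$$
These definitions also apply to real vectors in $LD$. The following properties will be used repeatedly.

1. For $j\le n_i$ we have $A_j\gtrsim L$ and $A_{j+1}/A_j=1+O(1/L)$. Also $L^{-1}\lesssim n_i/A_{n_i}\lesssim1$. Therefore
$$u_i\lesssim L^{-1},\qquad L^{-4}\lesssim v_i\lesssim L^{-2},\qquad L^{1/2}\lesssim R\lesssim L.\tag{3}$$
By (2), $U\asymp\tau^2R^{2/K}$ and $V\asymp\tau^2R^{2/K-2}$. If $\tau(a)\ge\tau_0$ for a fixed $\tau_0>0$, it follows that $U\gtrsim L^{1/K}$ and
$$V\gtrsim L^{2/K-2},\qquad \frac{u_i}U+\frac{v_i}V\lesssim L^{-2/K},\qquad |h|\lesssim L^{1-1/K}I_a(h)^{1/2}.\tag{4}$$

2. Let $\sigma_j^2=c^2j/(AA_j)$, so that $\sigma_j^2\lesssim1/L$. The sequence $(d_{ij})_j$ is a martingale started at zero. The covariance formula $\operatorname{Cov}(Y_{ij})=\frac{jA_j}{A+c}(\operatorname{diag}p-pp^{\top})$ gives
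$$E\|d_{ij}\|_p^2=(K-1)\sigma_j^2A/(A+c).$$
Each coordinate of the $l$th increment is bounded by $|c|/A_l$, and $\sum_{l=1}^jc^2/A_l^2\asymp\sigma_j^2$. The maximal Azuma–Hoeffding inequality thus gives $E|d_{ij}|^4\lesssim\sigma_j^4$. It also shows that the event $G=\{|d_{ij}|\le L^{-1/3}\text{ for all }i,j\}$ satisfies $\Pr(G^c)\le2KM\exp(-L^{1/3}/C)$ for a constant $C$. In particular,
$$\Pr(G)\to1\quad\text{if }M\le L^5.\tag{5}$$

3. The telescoping identities
$$\sum_{j<n}\frac1{A_jA_{j+1}}=\frac n{AA_n},\qquad \sum_{1\le j<n}\frac j{A_{j-1}A_jA_{j+1}}=\frac{n(n-1)}{2AA_{n-1}A_n}$$
imply
$$\sum_{j<n_i}\frac1{A_j^2}=(1+O(L^{-1}))u_i,\qquad (K-1)\sum_{j<n_i}\frac{\sigma_j^2}{A_j^2}=(1+O(L^{-1}))v_i.\tag{6}$$

4. For a competing urn $b=a+h$, put $A_j'=A_j+q$ and $\rho_{ij}'=(b+cY_{ij})/A_j'$. Then
$$\rho'_{ij}-\rho_{ij}=(x-qd_{ij})/A_j'.\tag{7}$$

## 3. PARAMETER ESTIMATION

### 3.1 The integer maximum likelihood estimate

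Let $y_{ik}$ be the final count of color $k$ in run $i$. The log-likelihood is
$$\ell(b)=\sum_{k}f_k(b_k)-\sum_i\sum_{j<n_i}\log(s(b)+cj),\qquad f_k(t)=\sum_i\sum_{j<y_{ik}}\log(t+cj),\tag{8}$$
with $\ell(b)=-\infty$ if the urn $b$ cannot produce the data. The *integer MLE* $\hat a$ is any maximizer of $\ell$ over the set $\Theta_L$ of urns with $s(b)\le\bar A_L$. Here $\bar A_L$ is any bound satisfying
$$2\max_{z\in LD}s(z)\le\bar A_L\le\exp(L^{1/K}).$$
Thus only a very rough upper bound on the size is needed.

The estimate can be computed by marginal allocation [3]. Start from the coordinatewise smallest urn that can produce the data. Repeatedly add one ball of a color maximizing $f_k(b_k+1)-f_k(b_k)$. Since the $f_k$ are concave, every urn on this path maximizes $\ell$ among urns of the same total. The best of the at most $\bar A_L$ urns on the path is an integer MLE.

### 3.2 Behavior of the likelihood

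In this subsection $a\in D_L$, $\tau(a)\ge\tau_0>0$, and probabilities are computed under $a$. Define the random quadratic form
$$S(h)=\sum_iS_i(h),\qquad S_i(h)=\sum_{j<n_i}\|x-qd_{ij}\|_p^2/A_j^2 .$$

**Lemma 3.1.** *We have $ES(h)=(1+O(L^{-1}))I_a(h)$, and $\sup_{h\ne0}|S(h)/I_a(h)-1|\to0$ in probability.*

*Proof.* The mean follows from property 2 and (6). By Minkowski's inequality,
$$(ES_i(h)^2)^{1/2}\lesssim\sum_{j<n_i}\frac{\|x\|_p^2+q^2\sigma_j^2}{A_j^2}\lesssim u_i\|x\|_p^2+v_iq^2 .$$
The runs are independent, so (4) gives $\operatorname{Var}S(h)\lesssim L^{-2/K}I_a(h)^2$. Apply Chebyshev's inequality to the vectors of an $I_a$-orthonormal basis and to their pairwise sums. The matrix of $S$ in this basis then converges in probability to the identity. □

The next lemma controls distant urns by the usual Hellinger supermartingale. Let $\mathcal E$ be the event that $S(h)\ge I_a(h)/2$ for all $h$. By Lemma 3.1, $\Pr(\mathcal E)\to1$.

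**Lemma 3.2.** *There is a constant $\eta\in(0,1/8]$ such that, for large $L$ and every urn $b=a+h$,*
$$\Pr(\mathcal E,\ \ell(b)\ge\ell(a))\le\exp\big(-\eta\min\{I_a(h),L^{2/K}\}\big).$$

*Proof.* If $c=-1$ and $s(b)<\max_in_i$, the event is empty. Otherwise $\rho'_{ij}$ is a probability vector as long as the history is possible under $b$. Put
$$H_{ij}^2=1-\sum_k(\rho_{ijk}\rho'_{ijk})^{1/2}\ge|\rho'_{ij}-\rho_{ij}|^2/8 .$$
Multiply the factors $(\rho'_{ijk}/\rho_{ijk})^{1/2}e^{H_{ij}^2}$, with $k=k_{ij}$, over successive draws, stopping if the product becomes zero. Each factor has conditional mean $(1-H_{ij}^2)e^{H_{ij}^2}\le1$. Markov's inequality gives
$$\Pr\Big(\ell(b)\ge\ell(a),\ \sum H_{ij}^2\ge t\Big)\le e^{-t}.$$
Since $0<A'_j\lesssim A_j\max(1,q/A)$, (7) yields
$$\sum H_{ij}^2\gtrsim S(h)/\max(1,q/A)^2$$
whenever $\ell(b)>-\infty$. On $\mathcal E$, the right side is at least $I_a(h)/2$ if $q\le A$. If $q>A$, it is at least $A^2V/2\gtrsim L^{2/K}$. □

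Let $J_a$ be the positive definite matrix with $|J_ah|^2=I_a(h)$, and let $Z$ be a standard normal vector in $\mathbb R^K$.

**Lemma 3.3.** *Suppose $M\le L^5$. Let $N$ be fixed, and let $h^1,\dots,h^N\in\mathbb Z^K$, depending on $L$, satisfy $J_ah^l\to w_l$. Then*
$$\big(\ell(a+h^l)-\ell(a)\big)_{l\le N}\ \xrightarrow{d}\ \big(Z\cdot w_l-|w_l|^2/2\big)_{l\le N}.$$

*Proof.* Let $\chi_{ij}$ be the indicator of $|d_{ij}|\le L^{-1/3}$. For $h=h^l$ put
$$\xi_{ij}(h)=\chi_{ij}\,(\rho'_{ijk}-\rho_{ijk})/\rho_{ijk},\qquad k=k_{ij}.$$
These are martingale differences, and $|\xi_{ij}(h)|\lesssim L^{-1/K}$ by (4) and (7). On $G$,
$$\ell(a+h)-\ell(a)=\sum\log(1+\xi_{ij}(h)).$$
On $G$ we also have $\rho_{ijk}/p_k\to1$ and $A_j'/A_j\to1$ uniformly. By (7) and the Cauchy–Schwarz inequality, the sum of the conditional covariances of $\xi_{ij}(h^l)$ and $\xi_{ij}(h^{l'})$ is then
$$S(h^l,h^{l'})+o(1)\,(S(h^l)S(h^{l'}))^{1/2},$$
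where $S(\cdot,\cdot)$ is the bilinear form of $S$. By (5) and Lemma 3.1 this tends to $w_l\cdot w_{l'}$ in probability.

A martingale array with uniformly vanishing increments and conditional variance converging in probability to a constant is asymptotically normal [4, Corollary 3.1]. With the Cramér–Wold device, this gives $(\sum\xi_{ij}(h^l))_l\xrightarrow{d}(Z\cdot w_l)_l$.

Finally, $\sum\xi_{ij}(h^l)^2$ minus its compensator has variance $\lesssim L^{-2/K}ES(h^l)\to0$. Hence $\sum\xi_{ij}(h^l)^2\to|w_l|^2$ in probability. The expansion $\log(1+\xi)=\xi-\xi^2/2+O(|\xi|^3)$ completes the proof. □

### 3.3 Probability of exact recovery

For a lattice $\Lambda\subset\mathbb R^K$, let $\lambda(\Lambda)$ be the length of a shortest nonzero vector. Let
$$\Gamma(\Lambda)=\Pr\big(Z\cdot w<|w|^2/2\text{ for all }w\in\Lambda\setminus\{0\}\big)$$
be the Gaussian measure of its Voronoi cell. The function $\Gamma$ is continuous, is invariant under orthogonal maps, and increases under dilation. Moreover,
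$$\Pr(|Z|<\lambda/2)\le\Gamma(\Lambda)\le\Pr(|Z_1|<\lambda/2).\tag{9}$$
We attach to the urn $a$ the lattice $\Lambda_a=J_a\mathbb Z^K$, which has covolume $\tau(a)^K$. Treating $q=0$ and $q\ne0$ separately in (1) shows that, for large $L$,
$$\lambda(\Lambda_a)^2\ge\min(U,V)=V.\tag{10}$$

**Theorem 3.1.** *Fix $\tau_0>0$. Uniformly over $a\in D_L$ and designs with $\tau(a)\ge\tau_0$,*
$$\Pr\nolimits_a(\hat a=a)=\Gamma(\Lambda_a)+o(1).$$
*In particular, along such sequences, $\Pr_a(\hat a=a)\to1$ if and only if $\lambda(\Lambda_a)\to\infty$.*

The proof is given in Appendix A.1.

Let $\mu$ be the $\mathrm{SL}_K(\mathbb R)$-invariant probability measure on the space $\mathcal X$ of lattices of covolume one. Define
$$\Psi_K(\tau)=\int_{\mathcal X}\Gamma(\tau\Lambda)\,d\mu(\Lambda).$$
This continuous increasing function depends only on $K$. We write $\operatorname{Ave}$ for the average over $a\in D_L$.

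**Theorem 3.2.** *For every sequence of designs,*
$$\operatorname{Ave}\Pr\nolimits_a(\hat a=a)=\operatorname{Ave}\Psi_K(\tau(a))+o(1).$$
*Every estimator $\tilde a$, even one that is randomized or uses knowledge of $D_L$, satisfies*
$$\operatorname{Ave}\Pr\nolimits_a(\tilde a=a)\le\operatorname{Ave}\Psi_K(\tau(a))+o(1).$$

The proof is given in Appendix A.2. The next proposition describes the limit. Its first part is known in lattice coding [8, 12]. Let $\omega_K$ be the volume of the unit ball.

**Proposition 3.1.** *(a) We have*
$$1-E\min\{1,\omega_K|Z|^K/\tau^K\}\le\Psi_K(\tau)\le\Pr(\omega_K|Z|^K\le\tau^K).$$
*Hence $\Psi_K(0+)=0$ and $\Psi_K(\infty)=1$. As $K\to\infty$ with $\tau$ fixed, $\Psi_K(\tau)$ tends to $0$ if $\tau^2<2\pi e$ and to $1$ if $\tau^2>2\pi e$.*

*(b) For fixed $K$ and $\tau\to\infty$,*
$$1-\Psi_K(\tau)\sim\frac{2^{K-1}\omega_KE|Z_1|^K}{\zeta(K)}\,\tau^{-K}.$$

*Proof.* Siegel's theorem [13] states that the $\mu$-mean number of nonzero lattice points in a Borel set equals its volume. For primitive points the mean is the volume divided by $\zeta(K)$.

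(a) The vector $Z$ can leave the open Voronoi cell only if the closed ball with center $Z$ and radius $|Z|$ contains a nonzero lattice point. This gives the lower bound. For the upper bound, a centered ball has the largest Gaussian measure among sets of volume $\tau^K$. The last assertion follows because $\omega_K^{2/K}|Z|^2\to2\pi e$ in probability.

(b) Primitive vectors suffice to define the cell. Therefore
$$1-\Psi_K(\tau)\le\zeta(K)^{-1}\tau^{-K}\int\Pr(Z_1\ge|w|/2)\,dw,$$
which is the stated expression. Conversely, (9) gives $1-\Psi_K(\tau)\ge E\,\mu\{\lambda\le2|Z_1|/\tau\}$. By [9, Proposition 7.1], $\mu\{\lambda\le t\}\sim\omega_Kt^K/(2\zeta(K))$ as $t\to0$. Fatou's lemma gives the matching bound. □

### 3.4 Comparison with the likelihood equations

Formula (8) defines $\ell(b)$ for all real $b$ at which the arguments of the logarithms are positive. For $c\ge1$, the equation $\nabla\ell(b)=0$ is the system studied in [15], with precision $\alpha=s(b)/c$ and proportions $b/s(b)$. The next result concerns all its solutions, so no uniqueness is assumed.

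**Theorem 3.3.** *Fix $\tau_0,r>0$. Suppose $a\in D_L$, $\tau(a)\ge\tau_0$ and $V\to0$. Then*
$$\Pr\nolimits_a\big(\nabla\ell(b)=0\text{ for some real }b\text{ with }\max_k|b_k-a_k|\le r\big)\to0 .$$

The proof is given in Appendix A.3. For runs of equal length the three theorems take a simple form.

**Corollary 3.1.** *Let all $n_i=n$, and put*
$$m=\min(n,L),\qquad M_1=(L^2/m)^{1+1/K},\qquad M_2=(L^2/m)^2 .$$

1. *If $M/M_1\to\infty$, then $\operatorname{Ave}\Pr_a(\hat a=a)\to1$. If $M/M_1\to0$, the average success probability of every estimator tends to zero.*
2. *If $M=O(M_1)$, every $a\in D_L$ has an urn $b\ne a$ with $|b-a|=o(L)$ such that $\Pr_a(\tilde a\ne a)+\Pr_b(\tilde a\ne b)$ is bounded away from zero for all estimators $\tilde a$.*
3. *An estimator with $\min_{a\in D_L}\Pr_a(\tilde a=a)\to1$ exists if and only if $M/M_2\to\infty$. In that case $\hat a$ is such an estimator.*
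4. *If $M\gtrsim M_1$ and $M/M_2\to0$, then, uniformly in $a\in D_L$, the probability that some solution of the likelihood equations rounds to $a$ tends to zero.*

*Proof.* Here $U\asymp Mm/L^2$ and $V\asymp Mm^2/L^4$. Thus $\tau^2\asymp M/M_1$ and $V\asymp M/M_2$. Statement 1 follows from Theorem 3.2 and Proposition 3.1. Statement 4 follows from Theorem 3.3. Sufficiency in statement 3 follows from Theorem 3.1 and (10).

For the remaining lower bounds we may add runs, since an estimator can ignore them. For any two urns,
$$\Pr\nolimits_a(\tilde a\ne a)+\Pr\nolimits_b(\tilde a\ne b)\ge E_a\min\{1,e^{\ell(b)-\ell(a)}\}.$$
Under the assumptions of Lemma 3.3, the right side is bounded away from zero if $I_a(b-a)$ is bounded.

For statement 2, add runs until $M\asymp M_1$. Minkowski's theorem gives a nonzero $h\in\mathbb Z^K$ with $I_a(h)\le K\tau(a)^2\lesssim1$, and $|h|=o(L)$ by (4). Take $b=a+h$.

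For necessity in statement 3, pass to a subsequence with $M=O(M_2)$ and add runs until $M\asymp M_2$. Fix an urn $g$ whose ray meets the interior of $D$. For large $L$, some consecutive multiples $a=tg$ and $b=(t+1)g$ belong to $D_L$. They satisfy $I_a(g)=Vs(g)^2\asymp1$. □

## 4. NUMERICAL ILLUSTRATION

For $K=2$, (1) becomes
$$I_a(h)=\frac{U(h_1-qp_1)^2}{p_1p_2}+Vq^2 .$$
A shortest vector therefore has $q=0$, or $h_1/q$ is a continued fraction convergent of $p_1$. Table 1 compares three urns of $1597$ balls, with $c=1$ and $n=100$. The entries are evaluations of (1), not simulations.

*Table 1. Shortest vectors for three urns of the same size*

| Urn $a$ | Shortest $h$ | $\lambda(\Lambda_a)^2/M$ | $M$ giving $\lambda(\Lambda_a)=4$ |
|---|---|---|---|
| (798, 799) | ±(1, 1) | $2.75\times10^{-9}$ | $5.8\times10^{9}$ |
| (700, 897) | ±(7, 9) | $1.98\times10^{-7}$ | $8.1\times10^{7}$ |
| (610, 987) | ±(5, 8) | $2.99\times10^{-7}$ | $5.3\times10^{7}$ |

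The nearly balanced urn needs about a hundred times as many runs as the Fibonacci urn $(610,987)$ to be equally well separated from its nearest competitor. The nearest competitors of the Fibonacci urn differ from it by thirteen balls.

## 5. DISCUSSION

Keeping the integer constraint lowers the exponent in the number of runs from $2$ to $1+1/K$ for typical urns, although not for the hardest ones. The limit $\Psi_K$ is the same for sampling with reinforcement and sampling without replacement. The design and the value of $c$ enter only through $\tau$. Since $\tau^2$ is proportional to $M$ for equal run lengths, Proposition 3.1(b) shows that the limiting average error decreases like $M^{-K/2}$. This contrasts with the exponential decay for a fixed urn, and is caused by urns whose proportions have unusually good rational approximations.

The results require a known $c$, a fixed $K$, and proportions bounded away from zero. The threshold $2\pi e$ is obtained by letting $L\to\infty$ before $K\to\infty$. We do not treat a vocabulary that grows with the urn, which would be the relevant regime for text. Table 1 also shows that exact recovery of a large urn remains expensive even in the most favorable cases.

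## APPENDIX A

### A.1 Proof of Theorem 3.1

We prove a slightly stronger statement, which is needed in A.2. Let $\Theta\subset\Theta_L$ contain every $b\in\mathbb Z^K$ with $|b-a|\le L^{1-1/(2K)}$. For large $L$, the set $\Theta_L$ itself has this property. Then
$$\begin{aligned}\Pr\big(\ell(b)<\ell(a)\ \forall b\in\Theta\setminus\{a\}\big)&=\Gamma(\Lambda_a)+o(1),\\ \Pr\big(\ell(b)\le\ell(a)\ \forall b\in\Theta\big)&=\Gamma(\Lambda_a)+o(1).\end{aligned}\tag{11}$$

For uniformity, it suffices to show that every sequence of urns, designs and sets $\Theta$ has a subsequence along which the errors in (11) are eventually smaller than a prescribed positive number. By (4), $a+h\in\Theta$ for large $L$ whenever $h\in\mathbb Z^K$ and $I_a(h)$ is bounded. If $\lambda(\Lambda_a)$ is bounded, then (3) and (10) give $M\lesssim L^4$, so Lemma 3.3 applies. After passing to a subsequence, there are two cases.

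1. Suppose $\lambda(\Lambda_a)\to0$. Then $\Gamma(\Lambda_a)\to0$ by (9). Fix $t>0$ and take an integer multiple $h$ of a shortest vector with $I_a(h)\to t^2$. Along a subsequence $J_ah$ converges, and Lemma 3.3 gives
$$\Pr\big(\ell(a+h)\le\ell(a),\ \ell(a-h)\le\ell(a)\big)\to\Pr(|Z_1|\le t/2).$$
This bounds both probabilities in (11), and $t$ is arbitrary.

2. Suppose $\lambda(\Lambda_a)\ge\delta>0$. By packing, $\Lambda_a$ has at most $(1+2t/\delta)^K$ points of length at most $t$. Hence
$$\sum_{w\in\Lambda_a,\ |w|>r}e^{-\eta|w|^2}\le\varepsilon(r),$$
where $\varepsilon(r)$ does not depend on $L$ and tends to zero as $r\to\infty$. By Lemma 3.2, the probability that some $b\in\Theta$ with $I_a(b-a)>r^2$ has $\ell(b)\ge\ell(a)$ is at most
$$\Pr(\mathcal E^c)+\varepsilon(r)+\exp(KL^{1/K}-\eta L^{2/K})=\varepsilon(r)+o(1).$$
Since $\Pr(Z\cdot w\ge|w|^2/2)\le e^{-|w|^2/8}$, omitting the vectors with $|w|>r$ also changes $\Gamma(\Lambda_a)$ by at most $\varepsilon(r)$.

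   Along a subsequence, the nonzero points of $\Lambda_a$ of length at most $r$ are constant in number and converge to nonzero vectors $w_1,\dots,w_N$. By Lemma 3.3, or trivially if $N=0$, all the quantities in (11) are within $\varepsilon(r)+o(1)$ of
$$\Pr(Z\cdot w_l<|w_l|^2/2\text{ for all }l\le N).$$
Since $r$ is arbitrary, (11) follows.

For $\Theta=\Theta_L$, the probability $\Pr_a(\hat a=a)$ lies between the two probabilities in (11). The last assertion of the theorem follows from (9). □

### A.2 Proof of Theorem 3.2

A bar on a vector denotes its first $K-1$ coordinates. For $z\in LD$, evaluate $p$, $R$ and $\tau$ at $z$, and define
$$\mathsf u(\bar p)=\begin{pmatrix}\mathrm{Id}&-\bar p\\0&1\end{pmatrix},\qquad \mathsf g(R)=\begin{pmatrix}R^{1/K}\,\mathrm{Id}&0\\0&R^{1/K-1}\end{pmatrix},$$
$$W(p)=(p_1\cdots p_K)^{1/(2K)}\begin{pmatrix}\big(\operatorname{diag}(1/\bar p)+\mathbf 1\mathbf 1^\top/p_K\big)^{1/2}&0\\0&1\end{pmatrix}.$$
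All three matrices have determinant one. The map $h\mapsto(\bar h,q)$ is an automorphism of $\mathbb Z^K$. Hence (1) shows that $\Lambda_z$ is an orthogonal image of $\tau(z)\Lambda_z^\circ$, where
$$\Lambda_z^\circ=W(p)\,\mathsf g(R)\,\mathsf u(\bar p)\,\mathbb Z^K\in\mathcal X.$$

The logarithmic derivatives of $u_i$ and $v_i$ with respect to $A$ are $O(1/L)$. Consequently $\log R(Ly)$ and $\log\tau(Ly)$ are Lipschitz functions of $y\in D$, uniformly in $L$ and in the design.

We use the following equidistribution theorem [10, Theorem 4]. If $F$ is bounded and continuous on $\mathbb T^{K-1}\times\mathcal X$, then
$$\int F\big(\bar p,\mathsf g(R)\mathsf u(\bar p)\mathbb Z^K\big)\,d\bar p\to\iint F\,d\bar p\,d\mu\qquad(R\to\infty).\tag{12}$$
It is stated in [10] for the dual lattices, which is equivalent because duality preserves $\mu$.

**Lemma A.1.** *Let $a$ be uniform on $D_L$. For any sequence of designs, $(a/L,\Lambda_a^\circ)$ converges in distribution to the product of the uniform law on $D$ and $\mu$.*

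*Proof.* Let $\varphi$ and $f$ be continuous with compact supports in the interior of $D$ and in $\mathcal X$, respectively. Put $F_L(z)=\varphi(z/L)f(\Lambda_z^\circ)$, extended by zero outside $LD$. Since $\#D_L\sim L^K\operatorname{vol}D$, it suffices to prove
$$L^{-K}\sum_{a\in\mathbb Z^K}F_L(a)\to\int\varphi\int f\,d\mu.\tag{13}$$

*Step 1: the integral.* Substitute $z=Ltp$, so that $dz=L^Kt^{K-1}dt\,d\bar p$. For fixed $t$, the number $R$ does not depend on $p$ and tends to infinity by (3). Apply (12) to $\varphi(tp)f(W(p)\Lambda)$. The invariance of $\mu$ and dominated convergence show that $L^{-K}\int F_L(z)\,dz$ tends to the right side of (13).

*Step 2: thickening the integer points.* Fix $\delta\in(0,1/2)$ and an integer $T\ge1$. For $a\in\mathbb Z^K$ and $z\in(0,\infty)^K$, write $z\sim a$ if
$$s(z)<s(a)\le s(z)+T,\qquad |a_k-s(a)p_k(z)|\le\delta\quad(k<K).$$
Suppose $z\sim a$ and at least one of $F_L(z)$, $F_L(a)$ is nonzero. Then $|a-z|\lesssim T$, and both points lie in $LD$ for large $L$. Let $p,R$ belong to $z$ and $p',R'$ to $a$. We have
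$$\Lambda_a^\circ=W(p')\,\mathsf g(R'/R)\,\mathsf u\big(R(\bar p'-\bar p)\big)\,W(p)^{-1}\Lambda_z^\circ .$$
Here $|p'-p|\lesssim\delta/L$, $R\lesssim L$ and $|\log(R'/R)|\lesssim T/L$. The matrix on the right is therefore within $O(\delta+T/L)$ of the identity. By uniform continuity,
$$|F_L(a)-F_L(z)|\le\beta(\delta)+o(1),\tag{14}$$
where $\beta(\delta)$ does not depend on $T$ and tends to zero with $\delta$.

*Step 3: double counting.* Put $\nu=T(2\delta)^{K-1}$. For fixed $a\in D_L$, the set $\{z:z\sim a\}$ has volume $\nu(1+O(T/L))$.

For fixed $z$, the number of $a$ with $z\sim a$ is the number of integers $l\in(s(z),s(z)+T]$ for which $l\bar p\in[-\delta,\delta]^{K-1}$ modulo $\mathbb Z^{K-1}$. Let $e_T(\bar p)$ be the supremum, over all windows of $T$ consecutive integers, of the relative deviation of this count from $\nu$. Then $e_T\le(2\delta)^{1-K}$. By Weyl's theorem, which holds uniformly in the starting point, $e_T(\bar p)\to0$ as $T\to\infty$ whenever $1,p_1,\dots,p_{K-1}$ are rationally independent. This is the case for almost every $\bar p$.

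Sum and integrate (14) over the pairs $z\sim a$, and divide by $\nu L^K$. We obtain
$$\limsup_{L\to\infty}L^{-K}\Big|\sum_aF_L(a)-\int F_L\Big|\lesssim\beta(\delta)+\int_De_T(\bar p(y))\,dy .$$
Let $T\to\infty$ and then $\delta\to0$. Together with Step 1, this proves (13). □

We now prove the theorem. By the Lipschitz property and the Arzelà–Ascoli theorem, we may pass to a subsequence along which $\tau(Ly)$ converges uniformly on $D$. The limit is a positive continuous function, or $\infty$, or $0$.

In the first case, Lemma A.1 and the continuity of $(t,\Lambda)\mapsto\Gamma(t\Lambda)$ give
$$\operatorname{Ave}\Gamma(\Lambda_a)=\operatorname{Ave}\Psi_K(\tau(a))+o(1).\tag{15}$$
In the second case, Lemma A.1 and monotonicity give $\liminf\operatorname{Ave}\Gamma(\Lambda_a)\ge\Psi_K(t)$ for every $t$. Both sides of (15) then tend to one. In these two cases, the assertion about $\hat a$ follows from Theorem 3.1.

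For any estimator, summing over the possible data sequences $\mathbf y$ gives
$$\sum_{a\in D_L}\Pr\nolimits_a(\tilde a=a)\le\sum_{\mathbf y}\max_{a\in D_L}\Pr\nolimits_a(\mathbf y)\le\sum_{a\in D_L}\Pr\nolimits_a\big(\ell(b)\le\ell(a)\ \forall b\in D_L\big).$$
Since $\partial D$ has measure zero, (11) applies with $\Theta=D_L$ to all but a vanishing fraction of the urns in $D_L$. Together with (15), this proves the upper bound in the first two cases.

Finally, suppose $\tau\to0$. Repeating the design $N$ times multiplies $\tau$ by $\sqrt N$. Given $\varepsilon>0$, choose $N=N_L$ so that the new maximum of $\tau$ on $LD$ lies in $[\varepsilon,2\varepsilon]$. An estimator for the original design is also one for the enlarged design. By the bound just proved, its average success probability is at most $\Psi_K(2\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, all the averages in the theorem tend to zero. □

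### A.3 Proof of Theorem 3.3

By (3), $V\to0$ implies $M\lesssim L^4$, so $\Pr(G)\to1$. Let $\chi_{ij}$ be as in Lemma 3.3. For $h\in\mathbb C^K$ with $\max_k|h_k|\le2r$, put
$$p'=(a+h)/A_0',\qquad d'_{ij}=\rho'_{ij}-p',\qquad t_{ijk}(h)=\frac{d'_{ijk}}{A'_j\rho'_{ijk}},\qquad \Delta(h)=\sum_{i,j}\chi_{ij}\,t_{ijk_{ij}}(h).$$
For large $L$, the function $\Delta$ is holomorphic near this polydisc. On $G$ and for real $h$, differentiating (8) gives
$$p'\cdot\nabla\ell(a+h)=-\Delta(h).$$
It therefore suffices to show that, with probability tending to one, $\Delta$ has no zero with $\max_k|h_k|\le r$.

*Step 1: the value at zero.* The sum $\Delta(0)$ is a martingale whose increments are $O(1/L)$, which is $o(\sqrt V)$ by (4). On $G$ its conditional variance is $(1+o(1))S(p)$, and $I_a(p)=V$. Lemma 3.1 and the martingale central limit theorem give
$$\Delta(0)/\sqrt V\xrightarrow{d}N(0,1).\tag{16}$$

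*Step 2: a fixed increment.* Fix $h$ in the polydisc and suppress the indices $i,j$ on $d$, $\rho$ and $t$. By (7),
$$d'=d-\frac{qd}{A_j'}-\frac{cjx}{A_0'A_j'}=d+O\big(|d|/A_j+\sigma_j^2\big).$$
When $\chi_{ij}=1$, it follows that
$$t_k(h)-t_k(0)=O\big(|d|/A_j^2+\sigma_j^2/A_j\big).$$
The second moment of this bound is $\lesssim L^{-1}\sigma_j^2/A_j^2$. By (6), the martingale part of $\Delta(h)-\Delta(0)$ has second moment $\lesssim V/L$.

To compute the compensator, use $\sum_kd'_k=0$ and (7). When $\chi_{ij}=1$,
$$\sum_k\rho_kt_k(h)=-\sum_k\frac{(x-qd)_k\,d'_k}{A_j'^2\rho'_k}=-\frac{\langle x,d\rangle_p}{A_j^2}+O\Big(\frac{|d|^2+|d|/A_j+\sigma_j^2}{A_j^2}\Big),$$
where $\langle\cdot,\cdot\rangle_p$ is extended bilinearly. At $h=0$ this conditional mean is zero.

We have $d_{i0}=0$, and $1/A_j\lesssim\sigma_j$ for $j\ge1$. Hence the remainders have total expected modulus $\lesssim\sum\sigma_j^2/A_j^2\lesssim V$. On $G$, the linear terms add up to $-\sum_{i,j}\langle x,d_{ij}\rangle_p/A_j^2$. This is a sum over independent runs of centered variables. By the Minkowski and Cauchy–Schwarz inequalities, its second moment is
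$$\lesssim\sum_i\Big(\sum_{j<n_i}\frac{\sigma_j}{A_j^2}\Big)^2\lesssim\sum_iu_iv_i\lesssim V/L .$$
Altogether, uniformly on the polydisc,
$$E\big[1_G\,|\Delta(h)-\Delta(0)|\big]\lesssim(V/L)^{1/2}+V=o(\sqrt V).\tag{17}$$

*Step 3: the supremum.* By Cauchy's formula, the supremum of $|\Delta(h)-\Delta(0)|$ over $\max_k|h_k|\le r$ is at most $2^K$ times its mean over the torus $|h_1|=\dots=|h_K|=2r$. By (17) and Fubini's theorem, this supremum is $o(\sqrt V)$ in probability. By (16), it is smaller than $|\Delta(0)|$ with probability tending to one. □
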